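# Tight Query Bounds for NL*

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm NL\* of Bollig, Habermehl, Kern, and Leucker learns the canonical residual finite-state automaton (RFSA) of a regular language with $O(n^2)$ equivalence queries and $O(m|\Sigma|n^3)$ membership queries. Here $n$ is the size of the minimal DFA and $m$ is the length of the longest counterexample. This paper shows that both bounds are tight. Over two letters, there are languages on which NL\* asks $\Omega(n^2)$ equivalence queries whichever counterexamples it receives. We also determine what NL\* gains from a succinct target. If the language has an NFA with $k$ states, NL\* asks at most $(k+1)^2n$ equivalence queries. For canonical RFSA with at most $k$ states, the worst case is $\Theta(n\cdot\min\{n,k^2\})$, provided the alphabet has at least twelve letters and $k$ exceeds a constant multiple of $\log n$.

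## 1 Introduction

When automata are learned from a running system, the cost is dominated by the queries. Equivalence queries are the more critical kind, since each of them usually stands for a run of a model checker or a large test suite. Angluin's algorithm L\* [1] needs at most $n$ of them to learn a minimal *deterministic finite automaton* (DFA) with $n$ states.

A *non-deterministic finite automaton* (NFA) for the same language may have only about $\log n$ states. Denis, Lemay, and Terlutte [7] showed that an exponential saving is already possible with *residual finite-state automata* (RFSA), a class of NFA that has canonical representatives. Bollig, Habermehl, Kern, and Leucker [5] designed NL\*, which learns the canonical RFSA from membership and equivalence queries. It has become the pattern for learners of alternating [2, 4], nominal [13], and symbolic automata [6].

The analysis in [5] leaves a gap. It gives $O(n^2)$ equivalence queries and $O(m|\Sigma|n^3)$ membership queries, where $m$ bounds the length of counterexamples. Both bounds exceed those of L\* by a factor $n$, and neither involves the size of the automaton being learned. In the experiments of [5], however, NL\* usually asks fewer queries than L\*. One may therefore suspect that the factor $n$ is an artifact of the proof, or at least that it disappears when the canonical RFSA is small.

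In this paper, we settle both points.

- **The factor $n$ is necessary** (Theorem 2). Over any alphabet with at least two letters, there are languages on which *every* run of NL\* asks $\Omega(n^2)$ equivalence queries and $\Omega(|\Sigma|n^3)$ membership queries. Neither a helpful oracle nor a clever order of table repairs avoids this. For every $m$ above a constant multiple of $\log n$, a suitable oracle forces $\Omega(m|\Sigma|n^3)$ membership queries.
- **A small NFA reduces the factor to $O(k^2)$** (Theorem 3). If some NFA with $k$ states accepts the target, every run asks at most $(k+1)^2n$ equivalence queries. For $k=O(\log n)$, this improves $O(n^2)$ to $O(n\log^2 n)$.
- **The factor $k^2$ is necessary as well** (Theorem 4). Let the alphabet have at least twelve letters, and let $k$ exceed a constant multiple of $\log n$. Then an adversarial oracle can force $\Omega(n\cdot\min\{n,k^2\})$ equivalence queries on a language whose minimal DFA and canonical RFSA have at most $n$ and $k$ states.

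The closest earlier results are in [5] itself. Its Appendix B gives a family on which NL\* asks $\Theta(n^2)$ more membership queries than L\*, and its Appendix C gives a language on which it asks one more equivalence query. Later variants process counterexamples more economically [9, 6]. In particular, Chubachi et al. [6] reduce the table to $O(|\Sigma|n^3)$ entries, still with $O(n^2)$ equivalence queries. We know of no earlier superlinear lower bound on the equivalence queries of NL\*. Lower bounds for deterministic machines are due to Balcázar et al. [3] and to Kruger et al. [11], who also determine the worst-case number of equivalence queries of the learner L#. For learning from given samples, Denis et al. [8] show that RFSA are not polynomially characterizable.

Our lower bounds concern NL\* and its tables, not arbitrary learners. As Kasprzik [10] points out, one can learn a DFA first and convert it afterwards, which takes at most $n$ equivalence queries.

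## 2 Preliminaries

We use the terminology of [5] and write $\sigma$ for an arbitrary letter of the alphabet $\Sigma$.

### 2.1 Residual Finite-State Automata

For an NFA $(Q,Q_0,F,\delta)$ and $q\in Q$, let $L_q$ be the language accepted from $q$. The *residuals* of a language $L$ are the sets $u^{-1}L=\{v\mid uv\in L\}$. Their number is the number of states of the minimal DFA. If an NFA accepts $L$, then each residual of $L$ is a union of languages $L_q$.

A residual is *composed* if it is the union of one or more other residuals, and *prime* otherwise. The *canonical RFSA* of $L$ is an NFA for $L$ whose states are the prime residuals [7].

### 2.2 The Algorithm NL*

Fix a regular target language $L$. A *table* $\mathcal T$ is given by a finite prefix-closed set $U$ and a finite suffix-closed set $V$ of *columns*, both containing $\epsilon$. Its *rows* are the sets
$$row(u)=u^{-1}L\cap V\qquad(u\in U\cup U\Sigma).$$
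Rows of words in $U$ are *upper* rows. A row is *composed* if it is the union of one or more other rows, and *prime* otherwise. Thus the empty row is prime, as in the sample runs of [5].

The table is *closed* if every prime row is an upper row. It is *consistent* if $row(u')\subseteq row(u)$ implies $row(u'\sigma)\subseteq row(u\sigma)$ for all $u,u'\in U$ and $\sigma\in\Sigma$.

**Definition 1 (Hypothesis).** *Let $\mathcal T$ be closed and consistent. The states of the NFA $\mathcal R_{\mathcal T}=(Q,Q_0,F,\delta)$ are the prime rows. For each state $q$, fix an* access word *$u_q\in U$ with $row(u_q)=q$. Then*
$$Q_0=\{q\mid q\subseteq row(\epsilon)\},\quad F=\{q\mid\epsilon\in q\},\quad\delta(q,\sigma)=\{q'\mid q'\subseteq row(u_q\sigma)\}.$$

**Definition 2 (Run).** *A* run *of NL\* starts with $U=V=\{\epsilon\}$ and proceeds by steps of three kinds.*

- *A* closing step *adds to $U$ a word of $U\Sigma$ whose row is prime and not an upper row.*
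- *A* consistency step *takes $u,u'\in U$ with $row(u')\subseteq row(u)$ and a column $v\in row(u'\sigma)\setminus row(u\sigma)$, and adds $\sigma v$ to $V$.*
- *If the table is closed and consistent, $\mathcal R_{\mathcal T}$ is submitted to an equivalence query. The run ends if $L(\mathcal R_{\mathcal T})=L$. Otherwise the oracle returns a word on which the two languages differ, and a* counterexample step *adds all its suffixes to $V$.*

This covers every way of resolving the choices in the pseudo code of [5]. As membership queries we count the *distinct* words of $(U\cup U\Sigma)V$ in the last table, so caching does not affect our lower bounds.

In a run, *distinct words of $U$ have distinct rows*. Indeed, a closing step adds a new upper row, and different rows stay different.

We use the following results of [5].

**Lemma 1 ([5, Lemmas 1–3]).** *Let $\mathcal T$ be closed and consistent.*

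1. *If $u\in U\cup U\Sigma$ and $q\in\delta(Q_0,u)$, then $q\subseteq row(u)$.*
2. *$L_q\cap V=q$ for every state $q$, and $L(\mathcal R_{\mathcal T})\cap V=L\cap V$.*
3. *For states $q,q'$, we have $q\subseteq q'$ iff $L_q\subseteq L_{q'}$.*

Part 1 is stated in [5] for $u\in U$. It extends to $u\sigma$ by consistency: if $q'\subseteq row(u)$ and $q\in\delta(q',\sigma)$, then $q\subseteq row(u_{q'}\sigma)\subseteq row(u\sigma)$.

**Theorem 1 ([5, Theorem 3]).** *If $L$ has $n$ residuals and all counterexamples have length at most $m\ge1$, then NL\* returns the canonical RFSA after $O(n^2)$ equivalence queries and $O(m|\Sigma|n^3)$ membership queries.*

The next lemma describes the last hypothesis of a run, and it also bounds the length of shortest counterexamples. Call $S\subseteq\Sigma^*$ *complete* if, for every word $v$, some word of $S$ lies in exactly the same residuals of $L$ as $v$. For example, $\Sigma^*$ is complete.

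**Lemma 2.** *Let $\mathcal T$ be closed and consistent, and let $S$ be complete. If $L(\mathcal R_{\mathcal T})$ and $L$ agree on $(U\cup U\Sigma)S$, then $L_q=u_q^{-1}L$ for every state $q$, and $L(\mathcal R_{\mathcal T})=L$.*

*Proof:* Put $R_q=u_q^{-1}L$, and call $q$ *good* if $q\in\delta(Q_0,u_q)$. For good $q$, parts 1 and 3 of Lemma 1 give $L_q=u_q^{-1}L(\mathcal R_{\mathcal T})$, so $L_q\cap S=R_q\cap S$. Two unions of residuals that agree on $S$ are equal. Hence, if $u\in U\cup U\Sigma$ and all states in $\delta(Q_0,u)$ are good, then
$$u^{-1}L=\bigcup\{R_q\mid q\in\delta(Q_0,u)\}.\tag{1}$$

Suppose that some state is not good, and let $q$ be an inclusion-minimal one. It is not empty, because the empty row is initial and has a loop on every letter. The states in $\delta(Q_0,u_q)$ are proper subsets of $q$, so they are good. Intersecting (1) for $u=u_q$ with $V$ shows that $q$ is composed, a contradiction.

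So all states are good. With Lemma 1(1), this gives $\delta(Q_0,u_q\sigma)=\delta(q,\sigma)$. By (1), $\sigma^{-1}R_q$ is the union of the $R_{q'}$ with $q'\in\delta(q,\sigma)$. Moreover, $q\in F$ iff $\epsilon\in R_q$. Induction on the length of words yields $L_q=R_q$, and (1) for $u=\epsilon$ gives the last claim. □

## 3 A Quadratic Lower Bound for Every Oracle

We construct residuals $A_x$ and $B_y$ such that each difference $A_x\setminus B_y$ is a single word, and these words are distinct and of equal length. Almost all of them must become columns, and a counterexample supplies at most one. The main task is to prevent consistency steps from finding them. We do so by keeping almost all $B_y$ out of the upper part of the table.

### 3.1 The Languages

Let $\{0,1\}\subseteq\Sigma$, $\ell\ge5$, $N=2^\ell$, and $Y=\{0,1\}^\ell$. For words $x,y$ of equal length, let $\langle x,y\rangle=x_1y_1x_2y_2\cdots$ be their interleaving. We call $x$ and $y$ its first and second *component*. For $x,y\in Y$, put
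$$A_x=\{\epsilon\}\cup\{\langle x,z\rangle\mid z\in Y\},\qquad C_y=\{\langle x',z\rangle\mid x',z\in Y,\ z\ne y\},\qquad B_y=\{\epsilon\}\cup C_y.$$
Then $A_x\setminus B_y=\{\langle x,y\rangle\}$. The target of this section is $L=0^*G$, where
$$G=\{10\}\cup\bigcup_{x\in Y}11x\,(00A_x\cup10B_x\cup11C_x).$$
Every residual other than $L$ is $u^{-1}G$ for a nonempty word $u$ that does not begin with $0$.

**Lemma 3.** *The number $n$ of residuals of $L$ satisfies $N\le n\le13N$.*

*Proof:* The $A_x$ are $N$ distinct residuals. For the upper bound, we first count $L$, $\emptyset$, and the residuals of $1$ and $10$. The words $11x'$ with $x'\in\{0,1\}^*$ and $|x'|\le\ell+1$ give at most $4N$ residuals, and the sets $A_x,B_x,C_x$ give $3N$.

Now let $1\le j\le2\ell$. A nonempty residual of $A_x$ by a word of length $j$ is determined by $j$ and the last $\ell-\lceil j/2\rceil$ letters of $x$. This gives at most $2N$ sets. A nonempty residual of $B_y$ or $C_y$ by such a word is $\{0,1\}^{2\ell-j}$, or it is determined by $j$ and the last $\ell-\lfloor j/2\rfloor$ letters of $y$. This gives at most $2\ell+3N$ sets. The total is at most $12N+2\ell+4\le13N$. □

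The words of $G$ have lengths $2$, $\ell+4$, and $3\ell+4$, and exactly $2N+1$ of them have one of the first two lengths. Since $\ell+4<2\ell$, the language $L$ has exactly $2N+1$ words of length $2\ell$, and as many of length $2\ell+1$.

**Definition 3 (Critical Word).** *The words of $W=\{0,1\}^{2\ell}\setminus L$ are called* critical.

Thus $|W|=N^2-2N-1$. Comparing lengths gives the following fact.

> (C) If $u^{-1}L$ contains a critical word, then $u$ lies in $0^*11x00$, $0^*11x10$, or $0^*11x11$ for some $x\in Y$, and $u^{-1}L$ is $A_x$, $B_x$, or $C_x$, respectively.

**Lemma 4.** *Let $\mathcal T$ be any closed and consistent table with $L(\mathcal R_{\mathcal T})=L$. Then $U$ contains a word of $0^*11y1$ for every $y\in Y$, and $W\subseteq V$.*

*Proof:* By Lemma 2, $L_q=u_q^{-1}L$ for all states $q$.

Let $y\in Y$. As $|C_y|>2N+1$, there is $w'\in C_y$ with $1w'\notin L$. Take an accepting path for $11y1\cdot1w'$, and let $q'$ be its state after $11y1$. Then
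$$1w'\in L_{q'}\subseteq0B_y\cup1C_y.$$
The residual $L_{q'}$ differs from $L$ and contains a word of length $2\ell+1$ that begins with $1$. Therefore $u_{q'}\in0^*11y'1$ and $L_{q'}=0B_{y'}\cup1C_{y'}$ for some $y'\in Y$. The inclusion forces $y'=y$, which proves the first claim.

Now let $w=\langle x,y\rangle$ be critical. Take an accepting path for $11x00\cdot w$, and let $q$ be its state after $11x00$. Then $w\in L_q\subseteq A_x$, so $L_q=A_x$ by (C). Suppose $w\notin V$. Then
$$q=A_x\cap V\subseteq B_y\cap V=row(u_{q'}0),$$
so $q\in\delta(q',0)$. Hence $\mathcal R_{\mathcal T}$ accepts $11y10w$, which is not in $L$. □

### 3.2 Counting the Queries

Fix a run of NL\* on $L$. Since $row(0)=row(\epsilon)$, no word of $U$ begins with $0$.

**Lemma 5.** *At most two words $11y10$ with $y\in Y$ ever enter $U$.*

*Proof:* Consider the table just before $11y10$ is added. The words $1$ and $11y1$ are in $U$. So $row(10)=\{\epsilon\}$ and $row(11y11)=C_y\cap V$ are rows, and their union is $row(11y10)$. This row is prime and differs from $C_y\cap V$, so it equals $\{\epsilon\}$.

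Thus every word of $V\cap\{0,1\}^{2\ell}$ has second component $y$. All words $11y'10$ with $y'\ne y$ then have the same row, so at most one of them is already in $U$. □

**Lemma 6.** *Consistency steps add at most $5N$ critical words to $V$.*

*Proof:* Let a consistency step add the critical word $w=\langle x,y\rangle$. Just before the step, there are $u,u'\in U$ with $row(u')\subseteq row(u)$ and $w\in u'^{-1}L\setminus u^{-1}L$. In particular, $w\notin V$. By (C), there are two cases.

Suppose that $u'^{-1}L$ is $B_z$ or $C_z$, where $z\ne y$. If $V$ contained two critical words with second component $y$, both would lie in $row(u')$ and hence in $u^{-1}L$. By (C), $u^{-1}L$ would be $B_{z'}$ or $C_{z'}$ with $z'\ne y$, and it would contain $w$. So this case occurs at most twice for each $y$, and at most $2N$ times in all.

Suppose that $u'^{-1}L=A_x$. At most $N$ steps add the first critical column with a given first component. In any other step, $row(u')$ contains $\epsilon$ and a critical word $\langle x,y'\rangle$. The residual $u^{-1}L$ contains both, but not $w$. By (C), it is $B_y$, and $u=11y10$. Lemma 5 leaves two values of $y$, hence at most $2N$ words $w$. □

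We can now show that both bounds of Theorem 1 are attained.

**Theorem 2.** *Let $|\Sigma|\ge2$, $\ell\ge5$, and $N=2^\ell$. The minimal DFA of $L$ has between $N$ and $13N$ states, and the following hold.*

1. *Every run of NL\* on $L$ asks at least $N^2/2$ equivalence queries and at least $|\Sigma|N^3/2$ membership queries.*
2. *For every $m\ge6\ell+10$, there is an oracle whose counterexamples all have length $m$ and against which every run asks at least $m|\Sigma|N^3/4$ membership queries.*

*Proof:* 1. By Lemma 4, the last table contains all critical words as columns. A counterexample has at most one suffix of length $2\ell$. By Lemma 6, at least
$$|W|-5N=N^2-7N-1\ge N^2/2$$
counterexample steps therefore add a new critical word. Lemma 4 also puts the $N$ words $11y1$ into $U$. They have equal length, so $U\Sigma V$ contains at least $N|\Sigma||V|\ge|\Sigma|N^3/2$ distinct words.

2\. Put $M=3\ell+4$. We first show that every wrong hypothesis has a counterexample of length at most $m$.

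A word of length at least $M$ lies in no residual other than possibly $L$. It therefore lies in the same residuals as $0^{M-2}10$ or as $0^M$. So the words of length at most $M$ form a complete set. Words of $U$ longer than $M$ have the empty row. Since $U$ is prefix-closed and its rows are distinct, its words have length at most $M+1$. Lemma 2 now gives a counterexample of length at most $2M+2=6\ell+10$.

The initial table has only the empty row, so the first hypothesis accepts nothing. The oracle returns $0^{m-2}10$. This word lies in no residual except $L$, so $row(\epsilon)$ is prime from then on. In every later hypothesis, $row(\epsilon)$ is an initial state and $\delta(row(\epsilon),0)=Q_0$. With Lemma 1(1), we get $\delta(Q_0,0)=Q_0$. Hence, if $w$ is a counterexample, so is $0w$. The oracle takes a shortest counterexample and pads it with leading zeros to length $m$.

If a counterexample adds a new critical word, then all its suffixes of length at least $2\ell$ are new, because $V$ is suffix-closed. There are at least $m/2$ of them. So $|V|\ge mN^2/4$ at the end, and the count $N|\Sigma||V|$ from part 1 gives the claim. □

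*Remark 1.* Lemma 4 does not depend on how the table was obtained. Every closed and consistent table with a correct hypothesis for $L$ has $\Omega(n^2)$ columns and $\Omega(|\Sigma|n^3)$ entries. If each state is known to accept the residual of its access word, the proof does not even need $V$ to be suffix-closed. For tables with this property, the size $O(|\Sigma|n^3)$ obtained in [6] is optimal.

## 4 An Upper Bound for Succinct Targets

The proof of Theorem 1 identifies two ways in which a counterexample makes progress: it refutes an inclusion between rows, or it turns a composed row into a prime one. We keep this distinction from [5], but measure both kinds of progress against the states of an arbitrary NFA for the target. The learner does not need to know this NFA.

**Theorem 3.** *Let $L$ have $n$ residuals and be accepted by an NFA with $k\ge1$ states. Then every run of NL\* asks at most $(k+1)^2n$ equivalence queries. If all counterexamples have length at most $m\ge1$, it asks $O(n\cdot\min\{n,k^2\})$ equivalence queries and $O(m|\Sigma|n^2\cdot\min\{n,k^2\})$ membership queries.*

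*Proof:* We may assume $k\le n$. Let $P_1,\dots,P_k$ be the languages of the states of the NFA. Every residual is the union of the $P_j$ it contains. For a residual $R$ and the current table, put
$$I(R)=\{j\mid P_j\cap V\subseteq R\}.$$
For all residuals $R$ and $R'$,
$$R'\cap V\subseteq R\quad\text{iff}\quad\{j\mid P_j\subseteq R'\}\subseteq I(R).\tag{2}$$
The sets $I(R)$ can only shrink. Call a step *separating* if one of them does. There are at most $kn$ separating steps. By (2), the other steps change no inclusion between rows. In particular, every consistency step is separating.

Consider a counterexample step from $\mathcal T$ to $\mathcal T'$ that is not separating. The two tables have the same set $U$ and the same inclusions between rows. Suppose that the same words have prime rows in both. Then $\mathcal T'$ is closed and consistent, and its hypothesis is isomorphic to $\mathcal R_{\mathcal T}$. By Lemma 1(2), this hypothesis classifies the counterexample correctly, which is impossible.

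A row that is composed in $\mathcal T'$ is also composed in $\mathcal T$. So there is $u\in U\cup U\Sigma$ whose row is composed in $\mathcal T$ and prime in $\mathcal T'$. We *charge* the step to the residual $u^{-1}L$.

Fix a residual $R$. Let $\mathcal S$ be the set of residuals $R'$ of words in $U\cup U\Sigma$ with $R'\cap V\subsetneq R\cap V$. Put
$$J=\{j\mid P_j\subseteq R'\text{ for some }R'\in\mathcal S\},\qquad X=\bigcup_{j\in J}P_j=\bigcup\mathcal S.$$
A step charged to $R$ does not change $\mathcal S$. Before it, the row $R\cap V$ is composed, so $\emptyset\ne R\cap V\subseteq X$ and $J\ne\emptyset$. After it, the row is prime and nonempty, so some column of $R$ lies outside $X$. This column must lie in $X$ just before the next step charged to $R$. Hence $J$ gains an element between any two such steps.

The run splits into at most $k+1$ periods in which $I(R)$ is constant. Within a period, $\mathcal S$ can only grow: inclusions $R'\cap V\subseteq R$ persist by (2), and different rows stay different. So $J$ can only grow as well, and at most $k$ steps of the period are charged to $R$.

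In total, there are at most $1+kn+k(k+1)n\le(k+1)^2n$ equivalence queries. With Theorem 1, their number is $O(n\cdot\min\{n,k^2\})$. Finally, $|U|\le n$, each of the at most $kn$ consistency steps adds one column, and each counterexample adds at most $m$. This gives the bound on membership queries. □

## 5 A Matching Lower Bound

The preceding proof allows a single row to turn from composed to prime about $k^2$ times. We now make this happen for $\Omega(n)$ rows.

The oracle plays $\kappa$ rounds. In round $t$, it lets the learner discover residuals $A_{t,1},\dots,A_{t,\kappa}$ one after another. Each discovery makes the rows of $N/2$ residuals $B_y$ composed, and the oracle spends one counterexample per $y$ to make them prime again. At the end of the round, it reveals a word showing that no $A_{t,i}$ is contained in any $B_y$. The $\kappa^2$ sets $A_{t,i}$ are unions $E_t\cup E'_i$, so they cost only $O(\kappa)$ non-deterministic states.

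### 5.1 The Languages

In this section, $0,1,a,b,c,d,e,f,g,p,r,\#$ are twelve distinct letters of $\Sigma$. Let $\lambda\ge1$, $\ell\ge2\lambda+1$, $\kappa=2^\lambda$, and $N=2^\ell$. Put $Z=\{0,1\}^*$ and $Y=\{0,1\}^\ell$. Let $Y_0$ and $Y_1$ be the words of $Y$ that begin with $0$ and $1$, respectively.

For $y\in Y_1$, write the last $2\lambda$ letters of $y$ as $\langle x,x'\rangle$. Let $t(y),i(y)\in\{1,\dots,\kappa\}$ be the binary values of $x$ and $x'$, each increased by one. For each pair $(t,i)$, fix a word $y_{t,i}\in Y_1$ with these values.

The *pattern* of $y\in Z$ consists of the last $\ell$ symbols of $\diamond^\ell y$, where $\diamond$ is a blank. Let $D_y$ be the set of $z\in Z$ such that, for some $j\le\min\{|z|,\ell\}$, the $j$-th symbol of the pattern is a bit different from $z_j$. For $y,z\in Y$, we have $z\in D_y$ iff $z\ne y$. For all $y,y'\in Z$,
$$D_y\cap Y\subseteq D_{y'}\quad\text{implies}\quad D_y\subseteq D_{y'}.\tag{3}$$
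Indeed, a word of $D_y\setminus D_{y'}$ stays in this set if we cut it to length $\ell$, or extend it to length $\ell$ in agreement with the pattern of $y'$.

For $1\le t,i\le\kappa$, define
$$\begin{aligned}
E_t&=\{\epsilon,\ fa^t,\ eeea^t\}\cup\textstyle\bigcup_{1\le s<t}ga^sb^*Z,\\
E'_i&=\{fb^i\}\cup ga^*b^iZ,\\
A_{t,i}&=E_t\cup E'_i,\\
C_y&=f(a^+\cup b^+\cup D_y)\cup ga^*b^*D_y&&(y\in Z),\\
B_y&=\{\epsilon\}\cup C_y\cup ga^*b^*Z&&(y\in Y_0),\\
B_y&=\{\epsilon\}\cup C_y\cup ga^*b^*Z\cup dA_{t(y),i(y)}&&(y\in Y_1),\\
K_0&=\{b\}\cup\textstyle\bigcup_{y\in Z}y\{c,r\}C_y\cup\bigcup_{y\in Y}yrB_y.
\end{aligned}$$

**Lemma 7.** *$K_0$ is accepted by an NFA with $h=O(\ell+\kappa)$ states such that $K_0$ and the languages $P_1,\dots,P_h$ of the states have $O(N)$ residuals in total.*

*Proof:* $K_0$ is the union of
$$\begin{aligned}
K_1&=\{b\}\cup Z\{c,r\}f(a^+\cup b^+)\cup Yr(\{\epsilon\}\cup ga^*b^*Z),\\
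K_2&=\textstyle\bigcup_{y\in Y_1}yrdE_{t(y)},\qquad K_3=\bigcup_{y\in Y_1}yrdE'_{i(y)},\\
K_4&=\textstyle\bigcup_{y\in Z}y\{c,r\}(\{f\}\cup ga^*b^*)D_y.
\end{aligned}$$
We take the disjoint union of four automata.

The language $K_1$ has a DFA with $O(\ell)$ states. A DFA for $K_2$ checks the first letter, counts to $\ell-2\lambda$, and then stores every second letter. After $j$ of the last $2\lambda$ letters it needs at most $2^{\lceil j/2\rceil}$ states, which sums to $O(\kappa)$. The sets $E_t$ have $O(\kappa)$ residuals in total. So $K_2$, and likewise $K_3$, has a DFA with $O(\ell+\kappa)$ states.

For $K_4$ we use the standard NFA for inequality of words. Its initial state loops on $0$ and $1$ and guesses a bit of $y$. The automaton then checks deterministically that the input has the right form, and that the $\ell$-th next bit lies in the second block of bits and differs from the guessed one. This takes $O(\ell)$ states.

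For every state except this initial one, each residual of its language is empty or again a state language. It remains to count the residuals of $K_4$ and $K_0$. Apart from $\emptyset$ and $Z$, a residual of $K_4$ is determined by one of a constant number of positions in its defining expression and by a suffix of a pattern. There are at most $4N$ such suffixes.

For $u^{-1}K_0$ there are four cases.

- If $u\in Z$, it is determined by $u$ when $|u|\le\ell$, and by the pattern of $u$ otherwise.
- If $u\in Z\{c,r\}$, it is some $B_y$ or $C_y$.
- If $u$ contains $d$, it is the union of a residual of some $E_t$ and a residual of some $E'_i$.
- Otherwise, it is the union of a residual of $K_4$ and one of $O(1)$ residuals of $K_1$.

Since $\kappa^2\le N$, each case gives $O(N)$ sets. □

We turn this NFA into an RFSA by giving each state a private access word, a device called anchoring in [12]. We also append an end marker. The target of this section is
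$$L=K\#\Sigma^*,\qquad\text{where}\quad K=a^*\Bigl(K_0\cup\bigcup_{j=1}^hp^{j+2}dP_j\Bigr).$$

**Lemma 8.** *$L$ has $O(N)$ residuals and $O(\ell+\kappa)$ prime residuals.*

*Proof:* A residual of $L$ is $\Sigma^*$ or $R\#\Sigma^*$ for a residual $R$ of $K$. Such an $R$ is one of the sets $(p^j)^{-1}K$ with $0\le j\le h+2$, or a residual of $K_0$ or of some $P_j$. So Lemma 7 gives the first claim.

It also follows that every residual of $L$ is a union of sets among $\Sigma^*$, the $(p^j)^{-1}L$ with $0\le j\le h+2$, and the $P_j\#\Sigma^*=(p^{j+2}d)^{-1}L$. These $2h+4$ sets are residuals themselves, so they include every nonempty prime residual. □

### 5.2 The Oracle

If a word contains $\#$, its *head* is the prefix before the first $\#$. Let $H$ be the set of heads of the current columns.

Call $u$ *full* if $u^{-1}L=\Sigma^*$. For a word of the table, this is equivalent to $\epsilon\in row(u)$. If $u$ is not full, put $K_u=u^{-1}K$ and $[u]=K_u\cap H$. From now on, the notation $K_u$ always has this meaning. The row of such a word $u$ consists of the columns whose head lies in $K_u$. Inclusions and unions among these rows therefore correspond exactly to those among the sets $[u]$. Table 1 lists the sets $K_u$ that we will meet.

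| $u$ | $K_u$ |
|---|---|
| $u\in Z\cup\{p\}$ | Each word begins with one of $0,1,a,b,c,p,r$, and with $p$ only if $u\in\{\epsilon,p\}$. The word $r$ occurs only if $u\in Y$. |
| $yc$ with $y\in Z$, or $yr$ with $y\in Z\setminus Y$ | $C_y$ |
| $yr$ with $y\in Y$ | $B_y$ |
| $yrd$ with $y\in Y_1$ | $A_{t(y),i(y)}$ |
| $yrde$ with $y\in Y_1$ | $\{eea^{t(y)}\}$ |
| $yrdee$ with $y\in Y_1$ | $\{ea^{t(y)}\}$ |
| any other word | a subset of $\{0,1,a,b\}^*$ |

**Table 1.** The sets $K_u$ for words $u$ that are not full and begin neither with $a$ nor with $pp$

The language $L$ has no word shorter than two letters. So the initial table is closed and consistent, and its hypothesis accepts nothing. The first counterexample is
$$w_0=b\#x_1\#x_2\#\cdots x_s\#,$$
where $x_1,\dots,x_s$ enumerate the words
$$yr,\quad ycfz,\quad fa^t,\quad fb^i,\quad a^tb^iy\qquad(y,z\in Y,\ 1\le t,i\le\kappa).$$
If $x$ is a suffix of some $x_j$, let $col(x)$ be a suffix of $w_0$ with head $x$. From now on, $col(x)\in V$ and $x\in H$. In particular, $H$ contains $\epsilon$, $fa$, $fa^2$, and all $fz$ with $z\in Y$.

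The oracle answers the following equivalence queries with the words of Table 2, one word per query. We will show that each is a counterexample when its turn comes.

```
for t = 1, ..., κ:
    for i = 1, ..., κ:
        if i > 1, then for every y in Y_0:
            return  y r g col(a^t b^i y)              (a probe)
        return  y r g col(y)        for y = y_{t,i}   (opens (t,i))
    return  y r d eee col(a^t)      for y = y_{t,1}   (retires t)
```

**Table 2.** The schedule of the oracle

We maintain the following invariant.

> (I) The words of $H$ that begin with $d$, $e$, $g$, or $p$ are exactly these: $ga^tb^iy$ for each probe returned so far; $gy_{t,i}$ for each opened pair $(t,i)$; and $deeea^t$, $eeea^t$, $eea^t$, $ea^t$ for each retired $t$.

It holds after $w_0$. It is preserved by closing steps and by the counterexample steps of the schedule. In Lemmas 9 to 11, we assume that (I) has held in every table since $w_0$, including the current one.

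**Lemma 9.**

1. *No word of $U$ begins with $a$ or $pp$.*
2. *If $y\in Y_1$ and $yr\in U$, then $(t(y),i(y))$ has been opened.*
3. *If $u\in U$ is not full and $ea^t\in K_u$, then $t$ has been retired.*

*Proof:* 1. We have $row(a)=row(\epsilon)$. All words of $K_p$ and $K_{pp}$ begin with $p$, so $row(p)=row(pp)=\emptyset$ by (I). The claim follows because $U$ is prefix-closed and its rows are distinct. Hence Table 1 applies to all words of $U$ that are not full.

2\. Consider the table just before $yr$ entered $U$, and suppose that the pair was not yet opened. Then $t(y)$ was not retired, so $H$ contained no word of $dA_{t(y),i(y)}$. Each word of $H$ beginning with $g$ lay in $ga^*b^*(Y\setminus\{y\})\subseteq C_y$. Thus $[yr]=[yc]\cup[b]$, where $[b]=\{\epsilon\}$. Both $yc$ and $b$ were in $U\Sigma$. The set $[yc]$ lacks $\epsilon$, and $[b]$ lacks $fa$. So $row(yr)$ was composed and could not have been added.

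3\. By Table 1, $u=yrdee$ with $t(y)=t$. If $t$ is not retired, then $u$ and its prefix $yrde$ both have the empty row, which is impossible. □

**Lemma 10.** *A consistency step preserves (I).*

*Proof:* Let $u,u'\in U$ with $row(u')\subseteq row(u)$, and let $\sigma\in\{d,e,g,p\}$. It suffices to prove $row(u'\sigma)\subseteq row(u\sigma)$, for then the step cannot add a column beginning with $\sigma$. This is clear if $u$ is full. Otherwise $u'$ is not full either, and $[u']\subseteq K_u$. We may assume that some word of $K_{u'}$ begins with $\sigma$.

If $\sigma=p$, then $u'\in\{\epsilon,p\}$, and $row(u'p)$ is empty.

If $\sigma=e$, then $K_{u'}$ has exactly one word beginning with $e$, say $e^ja^t$. If $t$ is retired, this word is in $H$ and hence in $K_u$. If not, then $j\ge2$ by Lemma 9(3), and $[u'e]$ is empty by (I).

If $\sigma\in\{d,g\}$, then $K_{u'}$ is a set of type $A$, $B$, or $C$. Then $[u']$ contains a word beginning with $f$, so $K_u$ is also of one of these types. We show $\sigma^{-1}K_{u'}\subseteq\sigma^{-1}K_u$. Note that no set of type $A$ contains both $fa$ and $fa^2$, and that no set of type $C$ contains $\epsilon$.

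- Let $K_{u'}=B_y$. Then $\epsilon,fa,fa^2\in K_u$, so $K_u=B_{y'}$ for some $y'$. If $y'\ne y$, then $fy'\in[u']\setminus K_u$. So $K_u=K_{u'}$.
- Let $K_{u'}=C_y$, so that $\sigma=g$. Then $K_u$ is of type $B$ or $C$. Sets of type $B$ contain all of $ga^*b^*Z$. If $K_u=C_{y'}$, the heads $fz$ give $D_y\cap Y\subseteq D_{y'}$, and (3) applies.
- Let $K_{u'}=A_{t,i}$, so that $\sigma=g$. Then $\epsilon,fa^t,fb^i\in K_u$. So $K_u$ is $A_{t,i}$ itself or of type $B$. □

### 5.3 From Tables to Counterexamples

We next restrict what a hypothesis can accept.

**Lemma 11.** *Let the current table $\mathcal T$ be closed and consistent.*

1. *Every $y\in Y$ is the access word of a state. In particular, $Y\subseteq U$.*
2. *Let $y\in Y$, and let $x$ be $y$ or $a^tb^iy$ with $1\le t,i\le\kappa$. Suppose that $\mathcal R_{\mathcal T}$ accepts $yrg\,col(x)$. Then $yr$ is the access word of a state, or $gx\in A_{t',i'}$ for an opened pair $(t',i')$ with $t'$ not retired.*
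3. *If $t$ is not retired, then $\mathcal R_{\mathcal T}$ rejects $yrdeee\,col(a^t)$ for all $y\in Y$.*

*Proof:* By Definition 1, a state reached by a word without $\#$ is not final, so its access word is not full. For such a state $q$ and a letter $\sigma\ne\#$, we have
$$\sigma\,col(x)\in L_q\quad\text{implies}\quad\sigma x\in K_{u_q}.\tag{4}$$
Indeed, some state $q'\subseteq row(u_q\sigma)$ accepts the column $col(x)$, and $col(x)\in q'$ by Lemma 1(2).

1\. Write $col(yr)=yv$ and $col(ycfy)=yv'$. The columns $v$ and $v'$ have heads $r$ and $cfy$. We have $yv\in L$ and $yv'\notin L$, and by Lemma 1(2) the hypothesis classifies both words correctly. So some $q\in\delta(Q_0,y)$ accepts $v$ and rejects $v'$. By Lemma 1(2) again, $r\in K_{u_q}$ and $cfy\notin K_{u_q}$. The first fact gives $u_q\in Y$, and the second gives $u_q=y$.

2\. Let $q$ be the state after $yr$ on an accepting path, and let $u=u_q$. By (4), $gx\in K_u$, so $K_u$ is of type $A$, $B$, or $C$. By part 1, $yr\in U\Sigma$, and Lemma 1(1) gives $[u]\subseteq B_y$. As $fy\in H\setminus B_y$, we get $fy\notin K_u$.

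This excludes $K_u=C_{y'}$, because $gx\in C_{y'}$ means $y\in D_{y'}$. It also excludes $K_u=B_{y'}$ with $y'\ne y$. If $K_u=B_y$, then $u=yr$. Otherwise $u=y'rd$ and $K_u=A_{t',i'}$, where $(t',i')=(t(y'),i(y'))$. This pair is opened by Lemma 9(2). If $t'$ were retired, $eeea^{t'}$ would lie in $[u]\setminus B_y$.

3\. On an accepting path, the state $q$ after $yrdee$ would satisfy $ea^t\in K_{u_q}$ by (4). This contradicts Lemma 9(3). □

**Lemma 12.** *In every run, each word of Table 2 lies in $L\setminus L(\mathcal R_{\mathcal T})$ when its turn comes.*

*Proof:* All these words lie in $L$. We proceed by induction along the schedule. By Lemma 10, (I) has held so far.

A word that retires $t$ is rejected by Lemma 11(3).

No set $A_{t',i'}$ contains a word $gy$ with $y\in Y$. By Lemma 11(2), the word that opens $(t,i)$ is therefore accepted only if $y_{t,i}r\in U$. By Lemma 9(2), it is rejected when its turn comes. Afterwards it is a column, so every later hypothesis accepts it. Hence
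$$y_{t,i}r\in U\quad\text{at every equivalence query after $(t,i)$ has been opened.}\tag{5}$$

Now consider the probe for $t$, $i>1$, and $y\in Y_0$. The opened pairs whose first entry is not retired are the $(t,i')$ with $i'<i$. None of the corresponding sets $A_{t,i'}$ contains $ga^tb^iy$. By Lemma 11(2), it suffices to show that $row(yr)$ is composed. We claim that
$$[yr]=[yc]\cup\bigcup_{i'<i}[y_{t,i'}rd].\tag{6}$$
All words on the right lie in $U\Sigma$, by Lemma 11(1) and (5).

For "$\supseteq$", we have $C_y\subseteq B_y$. The only word of $A_{t,i'}\setminus B_y$ is $eeea^t$, and it is not in $H$.

For "$\subseteq$", (I) shows that $H\cap(B_y\setminus C_y)$ consists of $\epsilon$ and the words $ga^{t'}b^{i'}y$ from earlier probes for this $y$. The word $\epsilon$ and those with $t'<t$ lie in $A_{t,1}$. Those with $t'=t$ have $i'<i$ and lie in $A_{t,i'}$.

Finally, each set on the right of (6) differs from $[yr]$. The set $[yc]$ lacks $\epsilon$, and each of the others lacks $fa$ or $fa^2$. So $row(yr)$ is composed. □

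**Theorem 4.** *There is a constant $\gamma$ such that the following holds whenever $|\Sigma|\ge12$, $n\ge\gamma$, and $k\ge\gamma\log_2n$. Some language has a minimal DFA with at most $n$ states, a canonical RFSA with at most $k$ states, and these properties.*

1. *Against a suitable oracle, every run of NL\* asks $\Omega(n\cdot\min\{n,k^2\})$ equivalence queries.*
2. *For every sufficiently large $m$, depending on the language, there is an oracle with counterexamples of length at most $m$ against which every run asks $\Omega(m|\Sigma|n^2\cdot\min\{n,k^2\})$ membership queries.*

*The implied constants are absolute.*

*Proof:* By Lemma 8, there is a constant $\beta$ such that $L$ has at most $\beta N$ residuals and at most $\beta(\ell+\kappa)$ prime residuals. Choose $\ell$ maximal with $\beta2^\ell\le n$. Then choose $\lambda$ maximal with $2\lambda+1\le\ell$ and $\beta2^\lambda\le k/2$. If $\gamma$ is large enough, we have $\lambda\ge1$ and $\beta\ell\le k/2$. So $L$ meets both size bounds, $N=\Omega(n)$, and $\kappa^2=\Omega(\min\{n,k^2\})$.

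1\. The oracle returns $w_0$, then the words of Table 2, and then shortest counterexamples. These answers are valid by Lemma 12. The schedule contains $\kappa(\kappa-1)N/2\ge\kappa^2N/4$ probes.

2\. Lemma 1(1) and $row(a)=row(\epsilon)$ give $\delta(Q_0,a)\subseteq Q_0$. Thus, if $w\in L\setminus L(\mathcal R_{\mathcal T})$, the same holds for $aw$. The oracle pads every probe with leading letters $a$ to length $m$. The additional heads begin with $a$, so (I) and the proofs above are unaffected.

Take $m$ at least twice the length of $w_0$ and of every unpadded word of the schedule. Take it also at least $n2^n$. This bounds the length of the shortest counterexamples, since hypotheses have at most $n$ states.

An unpadded probe is misclassified when its turn comes, so by Lemma 1(2) it is not yet a column. Hence the padded probe adds at least $m/2$ new columns, and $|V|\ge m\kappa^2N/8$ at the end. As $Y\subseteq U$, the set $U\Sigma V$ contains at least $N|\Sigma||V|\ge m|\Sigma|\kappa^2N^2/8$ words. □

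Theorems 3 and 4 together determine the worst case.

**Corollary 1.** *Let $|\Sigma|\ge12$, $n\ge\gamma$, and $k\ge\gamma\log_2n$. Over all oracles and all languages with at most $n$ residuals and a canonical RFSA with at most $k$ states, the maximal number of equivalence queries of NL\* is*
$$\Theta(n\cdot\min\{n,k^2\}).$$
*This holds however the choices of NL\* are resolved. It also holds if $k$ bounds the size of a smallest NFA instead.*

*Remark 2.* A language with a $k$-state NFA has at most $2^k$ residuals, so the condition on $k$ is within a constant factor of the smallest meaningful one. For $k=\Theta(\log n)$ in this range, the worst case is $\Theta(n\log^2n)$. By Lemma 11(1), the hypotheses during the schedule then have $\Omega(n)$ states, exponentially more than the automaton finally returned.

## 6 Conclusion

The two bounds that Bollig et al. proved for NL\* are optimal, and the quadratic number of equivalence queries can be unavoidable for every oracle. A succinct target improves the worst case only when its size $k$ is below the order of $\sqrt n$. The factor $n$ by which NL\* may exceed the bound of L\* then becomes $k^2$.

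The lower bound in terms of $k$ uses twelve letters and an oracle whose first counterexample is long. We leave open whether it holds over two letters, and what the worst case in terms of $n$ and $k$ is when the oracle always returns a shortest counterexample.
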